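# ISOCP: Optimal Certifiably Robust Conformal Prediction via Isotonic Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-reasoning pipelines certify each concept detector separately and propagate the resulting intervals through a reasoning component. Exact propagation is intractable in general, and it has been unclear how much is lost by using only components that can be certified. In this work, we show that nothing is lost. We assume Holley's lattice condition, which we verify for implication rules on arbitrary graphs, class-attribute tables and taxonomies. Then every set predictor is dominated, in both true worst-case coverage and number of false labels, by an *isotonic* predictor, which one evaluation certifies exactly. The optimum, ISOCP, is an isotonic regression on data moved to the corners of the certified boxes.

The proof rests on a new inequality: under Holley's condition, isotonic regression never decreases the Kantorovich dual objective, for any cost that grows with coordinatewise displacement. This extends Caffarelli's monotonicity theorem from the quadratic cost to all such costs. It also shows that the adversarial Bayes classifier can be taken monotone under every $\ell_p$ norm. Finally, when the label determines the concepts, a probabilistic circuit with isotonic leaves is exactly minimax for every list size, and polynomially many samples suffice to learn it.

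## 1 Introduction

Conformal prediction turns any score into a prediction set with guaranteed coverage (Vovk et al., 2005). A test-time adversary invalidates that guarantee, and robustness certificates restore it at the price of larger sets (Gendler et al., 2022). COLEP (Kang et al., 2024) uses domain knowledge to lower the price. It certifies a main model and several concept detectors, and combines them by exact inference in a probabilistic circuit (PC).

This line of work first fixes a reasoning component and then bounds its worst case. The bound is usually a relaxation, since exact certification is #P-hard (Yang et al., 2022; Manginas et al., 2025). The resulting sets may therefore be too large for two reasons: the certificate is loose, or the component was the wrong one. We ask: *Which reasoning component gives the smallest robust prediction sets? Can its robustness be certified without loss?*

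In this work, we answer both questions under one order condition on the data.

- **Certification is free (Theorem 2).** Among all predictors, certifiable or not, an optimal one is isotonic. Its worst case is a known corner of the certified box.
- **The principle is general (Lemma 1, Theorem 4).** Holley's ordered coupling can be chosen optimal for any monotone transport cost. Optimal robust classifiers can be chosen monotone for every $\ell_p$ adversary, in every dimension.
- **Circuits attain the optimum (Theorem 5).** When the label determines the concepts, changing the leaves of a PC makes it exactly minimax, for arbitrary knowledge.

**Related work.** Recent work improves the efficiency of robust conformal certificates (Zargarbashi et al., 2026) and the logical consistency of conformal sets (Bortolotti et al., 2026). Monotone models have been imposed as a defense against one-directional attacks (Íncer Romeo et al., 2018; Herzog et al., 2026). We show when imposing monotonicity costs nothing against a two-directional attack.

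Optimal robust tests are characterized abstractly by least favorable distributions (Huber & Strassen, 1973) and optimal transport (Bhagoji et al., 2019; Pydi & Jog, 2021). That theory already supplies one score that is optimal at all levels, but it does not make the score certifiable. Explicit solutions are known mainly for Gaussian and univariate models (Dobriban et al., 2020), and Puranik et al. (2021) note the lack of multi-class minimax rules for $\ell_\infty$ attacks.

Holley (1974) constructed an ordered coupling under his condition. Caffarelli (2000) used the Monge–Ampère equation to show, under a hypothesis of this type, that the optimal map for the quadratic cost is ordered. His theorem is the closest predecessor of ours. For product measures, monotone extremizers come from compression (Kleitman, 1966; Bollobás & Leader, 1991). Our argument needs neither independence nor a smooth cost.

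## 2 Preliminaries

The quantized outputs of the main model and the knowledge models form a score vector
$$X\in\mathcal X=\prod_{l=1}^L\{0,\dots,m_l\}.$$
The label $Y$ takes $N$ values. We write $\wedge,\vee$ for the coordinatewise minimum and maximum, and $\mu(f)=\sum_x\mu(x)f(x)$.

The learning component certifies that the attacked score vector lies in a box
$$B(X)=\prod_l[\mathrm{lo}_l(X_l),\mathrm{hi}_l(X_l)],$$
where $\mathrm{lo}_l,\mathrm{hi}_l$ are nondecreasing and $\mathrm{lo}_l(k)\le k\le \mathrm{hi}_l(k)$. Randomized smoothing (Cohen et al., 2019) gives such boxes by rounding the bounds $\Phi(\Phi^{-1}(g)\pm\delta/\sigma)$ outward. The box is our threat model.

A possibly randomized set predictor $C$ has inclusion probabilities $\varphi_j(x)=\mathbb P[j\in C(x)]$. Its worst-case coverage and its number of false labels are
$$\mathrm{Cov}(C)=\mathbb E\min_{x\in B(X)}\varphi_Y(x),\qquad \mathrm{Fal}(C)=\mathbb E\sum_{j\ne Y}\max_{x\in B'(X)}\varphi_j(x).$$
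Here $B'$ is any second family of boxes of the same form. Taking $B'(x)=\{x\}$ counts false labels on clean inputs. Taking $B'=B$ counts the false labels that some attack can insert. Our benchmark ranges over **all** predictors:
$$\mathrm{OPT}(\alpha)=\min\{\mathrm{Fal}(C):\mathrm{Cov}(C)\ge1-\alpha\},\qquad\alpha\in(0,1).$$

## 3 Isotonic Reasoning Pipeline for Conformal Prediction

### 3.1 Overview of ISOCP

Knowledge tells us whether each score is evidence for or against each label. For a stop sign, "octagon" counts for and "round" counts against. For label $j$, let $\le_j$ be the product order on $\mathcal X$ with the adverse coordinates reversed. A function is *isotonic* if it is nondecreasing in the order under discussion. A predictor is isotonic if each $\varphi_j$ is isotonic for $\le_j$.

Let $a_j(x)$ be the $\le_j$-least point of $B(x)$, and let $b_j(x)$ be the $\le_j$-greatest point of $B'(x)$. For an isotonic predictor, these corners attain the minimum in Cov and the maximum in Fal.

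### 3.2 Reasoning via Isotonic Regression

The reasoning component for label $j$ is any minimizer
$$r_j\in\mathop{\rm argmin}_{r:\mathcal X\to[0,1]\text{ isotonic for }\le_j}\ \mathbb E\Big[\mathbb 1_{Y=j}\big(1-r(a_j(X))\big)^2+\mathbb 1_{Y\ne j}\,r(b_j(X))^2\Big].\tag{1}$$
On a training sample, (1) is a convex quadratic program with at most one variable per example. The fit extends to a new point $x$ as the largest fitted value at a point $\le_j x$, or $0$ if there is none.

### 3.3 Conformal Prediction with ISOCP

With $U$ uniform on $[0,1]$, define
$$C_{t,\theta}(x)=\{j:\ r_j(x)>t,\ \text{ or }\ r_j(x)=t\text{ and }U\le\theta\}.$$
Given $n$ calibration examples and independent uniforms $U_i$, order the pairs $\big(r_{Y_i}(a_{Y_i}(X_i)),-U_i\big)$ lexicographically. Let $(t,-\theta)$ be the $\lfloor\alpha(n+1)\rfloor$-th smallest pair, or $(0,-1)$ if that index is zero. The output is $\hat C=C_{t,\theta}$.

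## 4 Optimal Certifiably Robust Conformal Prediction

We first establish validity, which needs no distributional assumption, and then optimality. All proofs are in the appendix.

### 4.1 Certification of the Reasoning Component

**Theorem 1 (Exact Certified Coverage).** *Fix any isotonic functions $r_j:\mathcal X\to[0,1]$. If the calibration and test examples are exchangeable, then*
$$\mathbb P\big[Y_{n+1}\in\hat C(x)\text{ for all }x\in B(X_{n+1})\big]=1-\frac{\lfloor\alpha(n+1)\rfloor}{n+1}\ \ge\ 1-\alpha .$$

*Remarks.* The certificate is an equality, and it remains valid if the knowledge is wrong. What remains to be shown is that restricting to isotonic scores does not enlarge the sets.

### 4.2 Characterization of Models and Knowledge Rules

**Definition 1.** Nonnegative functions $(\mu,\nu)$ form a *Holley pair* if
$$\mu(x)\nu(z)\le\mu(x\wedge z)\,\nu(x\vee z)\quad\text{for all }x,z.$$
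Put $\nu_j(x)=\mathbb P[X=x,Y=j]$ and $\mu_j(x)=\mathbb P[X=x,Y\ne j]$. The data satisfy **(H)** if every $(\mu_j,\nu_j)$ is a Holley pair for $\le_j$.

**Proposition 1 (Knowledge Implies (H)).** *Let $S\in\{0,1\}^L$ be the true concepts. Suppose that, given $(S,Y)$, the scores are independent with laws $K_l(\cdot\mid S_l)$, and that $K_l(\cdot\mid1)/K_l(\cdot\mid0)$ is nondecreasing. Then (H) holds, for suitable orders, in each of the following cases.*

*(a) **Implication rules.** The law of $S$ is proportional to*
$$\exp\Big(\sum_l\theta_ls_l-\sum_hw_h\mathbb 1[s\text{ violates rule }h]\Big),$$
*for any rules $s_l\Rightarrow s_{l'}$ with weights $w_h\in[0,\infty]$. The label is binary and $\mathbb P[Y=1\mid S]$ is isotonic. For example, $Y$ may be any variable or any negation-free formula.*

*(b) **Arbitrary knowledge with determined concepts.** $S=s(Y)$ for any map $s$ and any law of $Y$.*

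*(c) **Taxonomies.** The concepts are the nodes of a rooted tree, and $S$ indicates the path to a random leaf. The labels are a set of nodes meeting each root-to-leaf path exactly once, and $Y$ is the label on the path.*

*Remarks.* Case (a) is the rule model of COLEP, with no restriction on the rule graph or the weights. Conditional independence is only one route to (H). A binary task also satisfies (H) whenever the law of $X$ is log-supermodular (MTP$_2$) and the clean posterior is isotonic.

### 4.3 Optimality among All Predictors

**Theorem 2 (Certification Is Free).** *Assume (H).*

*(i) For every set predictor $C$ there is an isotonic predictor $C^*$ with $\mathrm{Cov}(C^*)\ge\mathrm{Cov}(C)$ and $\mathrm{Fal}(C^*)\le\mathrm{Fal}(C)$. Both inequalities hold separately for each label's contribution.*

*(ii) With the scores (1), for every $\alpha$ there are $t>0$ and $\theta$ such that*
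$$\mathrm{Cov}(C_{t,\theta})=1-\alpha\qquad\text{and}\qquad\mathrm{Fal}(C_{t,\theta})=\mathrm{OPT}(\alpha).$$

*Remarks.* The competitors include the main model alone, COLEP with any weights, and any neural network on the scores. Each is credited with its *true* worst-case coverage, whether or not a verifier can prove it. The theorem holds at every radius and in every dimension, with no approximation factor.

An isotonic clean posterior does not suffice. Let $X_2$ be uniform on $\{0,\dots,2m-1\}$ and $Y=X_1=X_2\bmod2$. Let the adversary control $X_1$ only, and take $B'=B$. The posterior $x_1$ is isotonic, and the predictor $\{x_2\bmod 2\}$ is perfect. However, a monotone $[0,1]$-valued sequence of length $2m$ has even and odd sums differing by at most $1$. So every isotonic predictor, in any orientation, has $\mathrm{Fal}\ge\mathrm{Cov}-1/m$.

For the learned predictor, let $\Delta$ be the largest difference between the training and population values of Cov or Fal over isotonic predictors. Let $w$ be the largest size of an antichain in $\mathcal X$.

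**Theorem 3 (Finite Samples).** *Assume (H). Fit (1) on $n_{\rm tr}$ i.i.d. examples and calibrate. Write $\mathrm{Cov}(\hat C)=1-\alpha'$, conditionally on the data. If $\alpha'>2\Delta$, then*
$$\mathrm{Fal}(\hat C)\le\mathrm{OPT}(\alpha'-2\Delta)+2\Delta .$$
*Moreover, $\mathbb E\Delta=O(N\sqrt{w/n_{\rm tr}})$.*

## 5 Theoretical Analysis of ISOCP

### 5.1 Effectiveness of Isotonic Regression

Let
$$D(x,z)=\{(l,k):x_l\wedge z_l<k\le x_l\vee z_l\}$$
be the set of unit steps between $x$ and $z$. A *monotone cost* is $c(x,z)=\kappa(D(x,z))$, where $\kappa$ takes values in $[0,\infty]$, is nondecreasing under inclusion, and has $\kappa(\emptyset)=0$. Every nondecreasing function of $|x-z|=(|x_l-z_l|)_l$ that vanishes at $0$ is an example. Define
$$Tf(x)=\max_{z\ge x}\{f(z)-c(x,z)\}.$$

**Lemma 1 (Isotonic Rearrangement).** *Let $(\mu,\nu)$ be a Holley pair on $\mathcal X$ and let $c$ be a monotone cost. For every $f:\mathcal X\to\mathbb R$ there is an isotonic $f^*$, with values in $[\min f,\max f]$, such that*
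$$\nu(f^*)=\nu(f)\qquad\text{and}\qquad\mu(Tf^*)\le\mu(Tf).$$
*If $\nu>0$, one can take $f^*$ to be the isotonic regression of $f$ in $L^2(\nu)$. In that case Holley's condition can be weakened to*
$$\mu(x)\nu(z-e_l)\le\mu(x-e_l)\nu(z)\quad\text{whenever }x\le z,\ \ c(x,z)<\infty,\ \ x_l=z_l\ge1.\tag{2}$$

*Remarks.* Condition (2) asks that raising a score never lower the odds of the label, even after the adversary has displaced the other scores. Without an adversary, it says only that the posterior is isotonic. For positive $\nu_j$, Theorems 2 and 3 need only (2), for the cost defined in Appendix C.4.

The lemma also applies beyond boxes and quantized scores.

**Theorem 4 (Ordered Optimal Transport and Monotone Robust Classifiers).** *Let $(\mu,\nu)$ be a Holley pair of integrable functions on $\mathbb R^L$.*

*(i) Suppose both have mass one. Let $k:[0,\infty)^L\to[0,\infty]$ be lower semicontinuous and nondecreasing, with $k(0)=0$. Then $\mathbb E\,k(|X-X'|)$ is minimized, over all couplings of $X\sim\mu$ and $X'\sim\nu$, by one with $X\le X'$ almost surely. The same holds on $\mathcal X$ for every monotone cost.*

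*(ii) Let $\|\cdot\|$ be any norm that depends only on $|x|$, and let $B_\delta(x)$ be its open ball of radius $\delta>0$. The adversarial risk*
$$\nu\{x:B_\delta(x)\not\subseteq A\}+\mu\{x:B_\delta(x)\cap A\neq\emptyset\}$$
*is minimized, over all sets $A\subseteq\mathbb R^L$, by an open upward-closed set.*

*Remarks.* In (i), $k=0$ gives Holley's theorem and hence the FKG inequality, while $k(d)=\|d\|_2^2$ gives Caffarelli's conclusion. The cost may also be concave, discontinuous or infinite, as adversarial costs are.

### 5.2 Optimal Probabilistic Circuits and Comparison with the Main Model

We now give a setting in which the optimum is efficiently computable for any number of concepts. Label $y$ has a known prior $\pi(y)$ and a concept vector $s(y)\in\{0,1\}^G$. The scores split into $G$ groups that are independent given $Y$. Group $g$ takes at most $M$ values. Its law is $p_g$ if $s_g(Y)=1$ and $q_g$ otherwise, where $(q_g,p_g)$ is a Holley pair.

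Let $a,b$ be the lowest and highest corners of the box $B$ on a group. Let $r_g$ minimize
$$p_g\big((1-r\circ a)^2\big)+q_g\big((r\circ b)^2\big)$$
over isotonic $[0,1]$-valued $r$. Use these functions as leaves:
$$W_y(x)=\pi(y)\prod_g r_g(x_g)^{s_g(y)}\big(1-r_g(x_g)\big)^{1-s_g(y)}.$$
Let $C_k(x)$ contain the $k$ labels of largest weight, with ties broken in a fixed order. The *certified advantage* of group $g$ is
$$\gamma_g=\max_{V\text{ upward closed}}\ p_g(a^{-1}V)-q_g(b^{-1}V).$$

**Theorem 5 (Minimax Circuits).**

*(i) For every $k$, the predictor $C_k$ maximizes Cov among all predictors that output at most $k$ labels.*

*(ii) Fitting the leaves on $n$ samples from each $p_g$ and $q_g$ loses at most $2G\sqrt{M/n}$ in expected worst-case coverage.*

*(iii) Deleting a group with $\gamma_g=0$ does not change $\mathrm{Cov}(C_k)$. Moreover,*
$$1-\mathrm{Cov}(C_1)\le\sum_{y\ne y'}\sqrt{\pi(y)\pi(y')}\prod_{g:\,s_g(y)\ne s_g(y')}\sqrt{1-\gamma_g^2}.$$

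*Remarks.* The knowledge enters only through $\pi$ and $s$, and it is unrestricted. All weights are computed in time $O(NG)$. Part (iii) shows that a detector adds nothing to the main model unless its *certified* advantage is positive, and that such advantages compound exponentially.

The change of leaves is necessary. Take a balanced binary task with an unattackable main model of accuracy $0.95$. Add $G$ conditionally independent detectors of accuracy $0.6$ that the adversary can flip. Under exact Bayesian inference, the worst-case log-odds of the true label are $-G\log1.5+O(1)$. The clean log-odds of the false label are about $-0.2\,G\log1.5$. Any threshold with positive worst-case coverage therefore returns both labels with probability tending to one, which is far worse than the main model alone.

**Conclusion.** Under Holley's condition, the best certifiable predictor is as good as the best robust predictor, and isotonic regression finds it. The same inequality gives ordered optimal transport for every monotone cost.

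# Appendix

## A Discussions and Limitations

**Limitations.** This paper is theoretical and reports no experiments. Optimality is relative to the given scores and their certified boxes. When $B'=B$, Fal allows a different attack for each false label, and we do not characterize the optimum when one attack must insert them all. The width $w$ in Theorem 3 can be exponential in $L$. Our polynomial sample bound needs the structure of Section 5.2.

**Calibration.** We calibrate one threshold on true-label scores. The one-versus-rest calibration in Theorem 2 of Kang et al. (2024) controls each binary problem at level $\alpha$, which does not control overall miscoverage at that level. For example, take $100$ equally likely classes, constant outputs $1/100$ and $\alpha=0.1$. Their pooled quantile tends to $0.91$, while every inclusion score is at least $0.99$, so the sets are empty.

## B Preliminaries

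We use the four functions theorem (Ahlswede & Daykin, 1978; Karlin & Rinott, 1980). On a product of finite chains with counting measure, or on $\mathbb R^L$ with Lebesgue measure, let nonnegative measurable functions satisfy $f_1(x)f_2(z)\le f_3(x\wedge z)f_4(x\vee z)$ for all $x,z$. Then $\int f_1\int f_2\le\int f_3\int f_4$.

The next two lemmas are standard (Karlin & Rinott, 1980; Robertson et al., 1988).

**Lemma 2.** *Let $K\ge0$ satisfy $K(x,u)K(z,v)\le K(x\wedge z,u\wedge v)K(x\vee z,u\vee v)$. If $(\mu,\nu)$ is a Holley pair, so is $(\mu K,\nu K)$, where $\mu K(u)=\int\mu(x)K(x,u)\,dx$.*

*Proof.* Apply the four functions theorem to the pointwise products $\mu K(\cdot,u)$, $\nu K(\cdot,v)$, $\mu K(\cdot,u\wedge v)$ and $\nu K(\cdot,u\vee v)$. ∎

**Lemma 3.** *Let $P,Q$ be nonnegative measures on $\mathcal X$. Let $r$ minimize $P((1-r)^2)+Q(r^2)$ over isotonic $[0,1]$-valued functions. Then $P\{r=0\}=Q\{r=1\}=0$. For all $t,\theta\in[0,1]$, the function $\mathbb 1_{r>t}+\theta\mathbb 1_{r=t}$ maximizes $(1-t)P(\varphi)-tQ(\varphi)$ over isotonic $[0,1]$-valued $\varphi$.*

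*Proof.* By clipping, $r$ also minimizes over all real isotonic functions. Put $\omega=P+Q$ and $\rho=P-r\omega$. Perturbing $r$ by $\epsilon\varphi$ with $\epsilon>0$ gives $\rho(\varphi)\le0$ for isotonic $\varphi$.

For any function $h$, both $r\pm\epsilon h(r)$ are isotonic when $\epsilon$ is small. Hence $\rho(h(r))=0$. Taking $h$ to be the indicator of $0$, and then of $1$, proves the first claim. Finally,
$$(1-t)P(\varphi)-tQ(\varphi)=\rho(\varphi)+\omega((r-t)\varphi)\le\omega((r-t)_+),$$
with equality for the stated function. ∎

## C Omitted Proofs for Lemma 1 and Section 4

### C.1 Proof of Lemma 1

First assume $\nu>0$ and (2). Holley's condition implies (2), because $x\wedge(z-e_l)=x-e_l$ and $x\vee(z-e_l)=z$.

Let $f^*$ be the projection of $f$ onto the isotonic cone in $L^2(\nu)$. Clipping shows that its values lie in $[\min f,\max f]$. The projection inequality is
$$\nu\big((f-f^*)(g-f^*)\big)\le0\quad\text{for all isotonic }g.\tag{3}$$
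Taking $g=f^*\pm1$ gives $\nu(f^*)=\nu(f)$.

We construct an optimal attack on $f^*$ and show that it does at least as well on $f$.

**Step 1: a consistent attack.** Fix a total order $\preceq$ on sets of steps that extends inclusion. Among the maximizers $z\ge x$ of $f^*(z)-c(x,z)$, let $\tau(x)$ be the one whose set $D(x,z)$ comes first. This is well defined because $D(x,z)$ determines $z\ge x$. Also $c(x,\tau(x))<\infty$, since staying at $x$ is free.

*Claim. Suppose $\tau(x)=z$, $z_l\ge1$ and $f^*(z-e_l)=f^*(z)$. Then $x_l=z_l$ and $\tau(x-e_l)=z-e_l$.*

If $x_l<z_l$, then $z-e_l$ would be a maximizer for $x$ with strictly fewer steps. So $x_l=z_l$. Put $x'=x-e_l$ and $z'=z-e_l$, so that $D(x',z')=D(x,z)$.

Given $v'\ge x'$, put $v=v'\vee x$. Then $v\ge v'$ and $D(x,v)\subseteq D(x',v')$. Therefore
$$f^*(v')-c(x',v')\ \le\ f^*(v)-c(x,v)\ \le\ f^*(z)-c(x,z)\ =\ f^*(z')-c(x',z').$$
Thus $z'$ is a maximizer for $x'$. If $v'$ is also one, both inequalities are equalities, so $v$ is a maximizer for $x$. Then
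$$D(x',z')=D(x,z)\preceq D(x,v)\preceq D(x',v').$$
Hence $\tau(x')=z'$, which proves the claim.

**Step 2: the attacked density.** Define $q(z)=\mu(\tau^{-1}\{z\})/\nu(z)$. Suppose $f^*(z-e_l)=f^*(z)$. By the claim, $x\mapsto x-e_l$ injects $\tau^{-1}\{z\}$ into $\tau^{-1}\{z-e_l\}$, and (2) applies to each such $x$. Consequently,
$$q(z)=\sum_{\tau(x)=z}\frac{\mu(x)}{\nu(z)}\le\sum_{\tau(x)=z}\frac{\mu(x-e_l)}{\nu(z-e_l)}\le q(z-e_l).$$

**Step 3: perturbation.** For small $\epsilon>0$, the function $f^*-\epsilon q$ is isotonic. Indeed, Step 2 handles the unit steps on which $f^*$ is constant, and $f^*$ increases strictly on the finitely many others. Now (3) gives
$$0\le\nu\big((f-f^*)q\big)=\sum_x\mu(x)\,(f-f^*)(\tau(x)).$$
It follows that
$$\mu(Tf)\ge\sum_x\mu(x)\big[f(\tau(x))-c(x,\tau(x))\big]\ge\sum_x\mu(x)\big[f^*(\tau(x))-c(x,\tau(x))\big]=\mu(Tf^*).$$

**Step 4: zero masses.** If $\nu\equiv0$, take $f^*\equiv\min f$. Otherwise let $K_\epsilon(x,u)=\epsilon^{\|x-u\|_1}$ with $0<\epsilon<1$. This kernel satisfies the hypothesis of Lemma 2, because
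$$\|x\wedge z-u\wedge v\|_1+\|x\vee z-u\vee v\|_1\le\|x-u\|_1+\|z-v\|_1.$$
So $(\mu K_\epsilon,\nu K_\epsilon)$ is a Holley pair with $\nu K_\epsilon>0$, and it tends to $(\mu,\nu)$ as $\epsilon\to0$. The corresponding functions $f^*_\epsilon$ are uniformly bounded. Since $T$ is continuous, any limit point has the required properties. ∎

### C.2 Proof of Theorem 1

By isotonicity, $Y_{n+1}$ is included throughout $B(X_{n+1})$ exactly when it is included at $a_{Y_{n+1}}(X_{n+1})$. This happens exactly when the test pair is at least the calibration threshold. The $n+1$ pairs are exchangeable and almost surely distinct, so the rank of the test pair is uniform. Coverage fails for precisely the lowest $\lfloor\alpha(n+1)\rfloor$ ranks. ∎

### C.3 Proof of Proposition 1

The likelihood ratio assumption says that $\prod_lK_l(x_l\mid s_l)$ satisfies the hypothesis of Lemma 2. This remains true when $s_l$ and $x_l$ are reversed together. It therefore suffices to check Holley's condition for the laws of $S$.

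(a) The function $-\mathbb 1[s\text{ violates }s_l\Rightarrow s_{l'}]=s_ls_{l'}-s_l$ is supermodular. Hence the law $F$ of $S$ satisfies $F(s)F(s')\le F(s\wedge s')F(s\vee s')$. Infinite weights follow by taking limits. With $\eta(s)=\mathbb P[Y=1\mid S=s]$, we also have
$$(1-\eta(s))\,\eta(s')\le(1-\eta(s\wedge s'))\,\eta(s\vee s').$$
Multiplying the two inequalities proves the condition for label $1$. For label $0$, with all coordinates reversed, the condition is the same inequality.

(b) For label $j$, reverse the coordinates where $s_l(j)=0$. Then $s(j)$ is the greatest element.

(c) For label $j$, reverse the nodes incomparable with $j$ in the tree. Let $s$ have a label other than $j$, and let $s'$ have label $j$. On $j$ and its descendants, $s=0$. On the ancestors of $j$, $s'=1$. On the reversed nodes, $s'=0$. Hence $s\le_js'$.

In (b) and (c), the left side of Holley's inequality is thus nonzero only when $s\le_js'$. In that case the two sides are equal. ∎

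### C.4 Proof of Theorem 2

**(i)** Fix a label and drop its index. Relabel the reversed coordinates so that its order is the usual one. The maps $a,b$ act coordinatewise, are nondecreasing, and satisfy $a(x)\le x\le b(x)$.

For a set of steps, let $k_l^-$ and $k_l^+$ be its smallest and largest steps in coordinate $l$. Set $\kappa=0$ if $a_l(k_l^+)\le b_l(k_l^--1)$ in every coordinate that has a step, and $\kappa=\infty$ otherwise. This defines a monotone cost. For $x\le z$,
$$c(x,z)=0\iff a(z)\le b(x).$$

Let $\varphi$ be the label's inclusion probability under $C$, and put $f(z)=\min_{B(z)}\varphi$. If $x\le z$ and $a(z)\le b(x)$, then $v=x\vee a(z)$ satisfies $a(z)\le v\le z$ and $x\le v\le b(x)$. So $v\in B(z)\cap B'(x)$, and therefore
$$Tf(x)\le\max_{B'(x)}\varphi .$$

Take $f^*$ from Lemma 1 and define
$$\varphi^*(v)=\max\{f^*(z):a(z)\le v\}.$$
The set is nonempty because $a(0)=0$. The function $\varphi^*$ is isotonic and $[0,1]$-valued, and $\varphi^*(a(z))\ge f^*(z)$.

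If $a(z)\le b(x)$, then $a(z\vee x)=a(z)\vee a(x)\le b(x)$ and $f^*(z\vee x)\ge f^*(z)$. Hence $\varphi^*(b(x))=Tf^*(x)$. We conclude that
$$\nu\big(\min\nolimits_B\varphi^*\big)\ge\nu(f^*)=\nu\big(\min\nolimits_B\varphi\big),$$
$$\mu\big(\max\nolimits_{B'}\varphi^*\big)=\mu(Tf^*)\le\mu(Tf)\le\mu\big(\max\nolimits_{B'}\varphi\big).$$
Doing this for every label proves (i).

**(ii)** Apply Lemma 3 to each label, with $P$ the image of $\nu_j$ under $a_j$ and $Q$ the image of $\mu_j$ under $b_j$. Summing over labels gives, for every isotonic $C$,
$$(1-t)\,\mathrm{Cov}(C)-t\,\mathrm{Fal}(C)\le(1-t)\,\mathrm{Cov}(C_{t,\theta})-t\,\mathrm{Fal}(C_{t,\theta}).\tag{4}$$
By (i), inequality (4) holds for every $C$.

Lemma 3 also shows that $r_Y(a_Y(X))>0$ almost surely. So some $t\in(0,1]$ and $\theta\in[0,1]$ give coverage exactly $1-\alpha$. If $\mathrm{Cov}(C)\ge1-\alpha$, then (4) yields $\mathrm{Fal}(C)\ge\mathrm{Fal}(C_{t,\theta})$. ∎

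### C.5 Proof of Theorem 3

Write $\mathrm{Cov}_{\rm tr}$ and $\mathrm{Fal}_{\rm tr}$ for the training values. For isotonic competitors, (4) did not use (H), so it holds for the training distribution.

The threshold of $\hat C$ is positive. Otherwise Lemma 3 would give $\mathrm{Cov}_{\rm tr}(\hat C)=1$ and hence $\alpha'\le\Delta$.

Let $C^*$ be the isotonic optimum at level $\alpha'-2\Delta$ from Theorem 2. Then
$$\mathrm{Cov}_{\rm tr}(C^*)\ge1-\alpha'+\Delta\ge\mathrm{Cov}_{\rm tr}(\hat C).$$
By (4), $\mathrm{Fal}_{\rm tr}(\hat C)\le\mathrm{Fal}_{\rm tr}(C^*)$. Passing to population values costs at most $2\Delta$.

Every isotonic $[0,1]$-valued function is an average of indicators of upward-closed sets. Only antichains can be shattered by such sets, so their VC dimension is at most $w$. A class of VC dimension $w$ has expected uniform deviation $O(\sqrt{w/n_{\rm tr}})$. Summing over labels completes the proof. ∎

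## D Omitted Proofs in Section 5

### D.1 Proof of Theorem 4

**(i), finite case.** By linear programming duality, the least cost of an ordered coupling is $\sup_f\{\nu(f)-\mu(Tf)\}$. The value is $+\infty$ if no ordered coupling has finite cost. By Lemma 1, the supremum may be restricted to isotonic $f$. For such $f$ and any $x,z$,
$$f(z)\le f(x\vee z)\le Tf(x)+c(x,x\vee z)\le Tf(x)+c(x,z).$$
Averaging shows that the supremum is at most the cost of any coupling. Taking $c=0$ shows that ordered couplings exist. Hence one of them is optimal.

**Quantization.** For $\eta=1/n$, let $Q_\eta$ clip each coordinate to $[-n,n]$ and round it down to $\eta\mathbb Z$. This map preserves $\wedge$ and $\vee$. By Lemma 2 with $K(x,u)=\mathbb 1[Q_\eta x=u]$, the images of $\mu$ and $\nu$ form a Holley pair. Also,
$$(Q_\eta z-Q_\eta x)_+\le(z-x)_++\eta\mathbf 1.\tag{5}$$

**(i), continuous case.** An optimal coupling exists because the cost is lower semicontinuous. Let $v$ be its cost, and put $k_\eta(d)=k((d-\eta\mathbf 1)_+)$. By (5), the quantized coupling has $k_\eta$-cost at most $v$. The finite case gives an ordered coupling $\Pi_\eta$ of the quantized laws with $k_\eta$-cost at most $v$.

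The marginals of $\Pi_\eta$ converge weakly. So a subsequence converges to a coupling $\Pi$ of $\mu$ and $\nu$, which is ordered because $\{x\le z\}$ is closed. For $\eta\le\eta_0$ we have $k_{\eta_0}\le k_\eta$. By lower semicontinuity, $\Pi$ has $k_{\eta_0}$-cost at most $v$. Finally, $k_{\eta_0}\uparrow k$ as $\eta_0\downarrow0$, so $\Pi$ is optimal.

**(ii)** For a set $A$, define the closed sets
$$G=\{x:B_\delta(x)\subseteq A\},\qquad H=\{x:B_\delta(x)\cap A=\emptyset\}.$$
They are at distance at least $2\delta$. Minimizing the risk means maximizing $\nu(G)+\mu(H)$. Call the supremum $v$.

Given $\epsilon\in(0,\delta)$, choose $A$ and then $\eta=1/n$ so that $\eta\|\mathbf 1\|<\epsilon$ and the restrictions $G',H'$ of $G,H$ to $[-n,n]^L$ satisfy $\nu(G')+\mu(H')>v-\epsilon$. On the grid, let $c(u,u')=0$ if $\|u-u'\|<2\delta-\epsilon$, and $\infty$ otherwise. The norm is nondecreasing in the absolute coordinates, so $c$ is a monotone cost.

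Let $f$ be the indicator of $Q_\eta G'$. Then $Tf=0$ on $Q_\eta H'$. Apply Lemma 1 to $f$. Since $c$ takes only the values $0$ and $\infty$, we have $T\mathbb 1_{f^*>t}=\mathbb 1_{Tf^*>t}$. Averaging over $t\in[0,1]$ yields an upward-closed grid set $V$ such that, with $V'=\{T\mathbb 1_V=0\}$,
$$\nu(Q_\eta^{-1}V)+\mu(Q_\eta^{-1}V')>v-\epsilon .$$
If $u\in V$ and $u'\in V'$, then $u\vee u'\in V$, so $\|(u-u')_+\|\ge2\delta-\epsilon$. Define
$$h_\epsilon(x)=\min\Big\{2\delta,\ \inf_{z\in Q_\eta^{-1}V}\|(z-x)_+\|\Big\}.$$
This function is nonincreasing and $1$-Lipschitz. It vanishes on $Q_\eta^{-1}V$. By (5), it is at least $2\delta-2\epsilon$ on $Q_\eta^{-1}V'$.

By Arzelà–Ascoli, $h_\epsilon$ converges pointwise to some $h$ along a sequence $\epsilon\to0$. The reverse Fatou lemma gives
$$\nu\{h=0\}+\mu\{h=2\delta\}\ge v.$$
The set $A^*=\{h<\delta\}$ is open and upward closed. It contains $B_\delta(x)$ whenever $h(x)=0$, and it misses $B_\delta(x)$ whenever $h(x)=2\delta$. So $A^*$ is optimal. ∎

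### D.2 Proof of Theorem 5

Step 1 follows the least-favorable-distribution method of Huber and Strassen (1973). Step 2 adapts an observation familiar from semirandom models (Feige & Kilian, 2001): changes that favor the truth preserve its optimality.

**Step 1: a least favorable attack on each group.** Fix a group and drop its index. Consider a game in which the predictor chooses a $[0,1]$-valued function $\varphi$. The adversary chooses two Markov kernels that move each $x$ within $B(x)$, turning $p,q$ into $p',q'$. The loss is $p'((1-\varphi)^2)+q'(\varphi^2)$. The worst-case loss of $\varphi$ equals
$$2\int_0^1\Big[(1-t)-(1-t)\,p\big(\min\nolimits_B\mathbb 1_{\varphi>t}\big)+t\,q\big(\max\nolimits_B\mathbb 1_{\varphi>t}\big)\Big]dt .$$
The proof of Theorem 2(i) applies to any Holley pair. Together with Lemma 3, it shows that $\varphi=r$ minimizes the integrand for every $t$. So $r$ is a minimax strategy.

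The loss is continuous, convex in $\varphi$ and linear in the kernels, and both strategy sets are compact and convex. By the minimax theorem, some attack forms a saddle point with $r$. The two best-response conditions are:

- $r=p'/(p'+q')$ wherever $p'+q'>0$;
- almost surely, $r$ at the attacked point equals $r(a(x))$ under $p$, and $r(b(x))$ under $q$.

**Step 2: the corner is the worst case.** Let $X^\circ$ use the corner $a$ on groups with $s_g(Y)=1$ and the corner $b$ on the others. For any isotonic leaves $r=(r_g)$, let $E(r)$ be the event that $W_Y(X^\circ)>0$ and $Y\in C_k(X^\circ)$.

Suppose $x$ lies above $X^\circ$ on the first kind of group and below it on the second. Every point of $B(X)$ does. Passing from $X^\circ$ to $x$ can only increase each leaf factor $\lambda_g$ of $W_Y$. On $E(r)$, it can therefore only decrease each ratio
$$\frac{W_y}{W_Y}=\frac{\pi(y)}{\pi(Y)}\prod_{g:\,s_g(y)\ne s_g(Y)}\frac{1-\lambda_g}{\lambda_g}.$$
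No label overtakes $Y$, so $Y\in C_k(x)$. For the population leaves, Lemma 3 gives $W_Y(X^\circ)>0$ almost surely. Hence $\mathrm{Cov}(C_k)=\mathbb P[E(r)]$.

**(i)** Apply the attacks of Step 1 independently to the groups. By the first best-response condition, the posterior of $Y$ given the attacked scores is proportional to $W_y$. So $C_k$ has the highest coverage under this attack among predictors with at most $k$ labels. By the second condition, that coverage is $\mathbb P[E(r)]=\mathrm{Cov}(C_k)$. The worst-case coverage of any competitor is at most its coverage under this attack.

**(ii)** The empirical laws $\hat p_g,\hat q_g$ need not form Holley pairs, so we give the adversary more power. It may move a $\hat p_g$-sample to any point above $a(x)$, and a $\hat q_g$-sample to any point below $b(x)$.

In this game, the worst-case loss of any $\varphi$ is at least the corner loss of the isotonic function $\bar\varphi(x)=\max_{x'\le x}\varphi(x')$. For isotonic functions, the worst-case loss equals the corner loss. So the fitted leaf $\hat r_g$ is minimax.

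Step 2 already covers this larger adversary. The saddle-point argument and (i) therefore apply to the empirical product model $\hat{\mathbb P}$, and give $\hat{\mathbb P}[E(\hat r)]\ge\hat{\mathbb P}[E(r)]$. Put
$$d=\sum_g\max\{\mathrm{TV}(\hat p_g,p_g),\mathrm{TV}(\hat q_g,q_g)\},$$
so that $\mathrm{TV}(\hat{\mathbb P},\mathbb P)\le d$. The fitted predictor has worst-case coverage at least
$$\mathbb P[E(\hat r)]\ge\mathbb P[E(r)]-2d.$$
An empirical law on $M$ points has expected total variation error at most $\frac12\sqrt{M/n}$. Thus $\mathbb Ed\le G\sqrt{M/n}$.

**(iii)** Step 1 and Lemma 3 at $t=\frac12$ give
$$\mathrm{TV}(p_g',q_g')=p_g'\{r_g>\tfrac12\}-q_g'\{r_g>\tfrac12\}=\gamma_g .$$
If $\gamma_g=0$, then $r_g(X_g^\circ)=\frac12$ almost surely, so the group does not affect $E(r)$.

By (i), $1-\mathrm{Cov}(C_1)$ is the Bayes error under the attacked product laws $P_y'$. This error is at most
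$$\sum_{y\ne y'}\sqrt{\pi(y)\pi(y')}\sum_x\sqrt{P_y'(x)P_{y'}'(x)}.$$
The inner sum factors over groups. Groups on which $s(y)$ and $s(y')$ agree contribute $1$. Each other group contributes $\sum\sqrt{p_g'q_g'}\le\sqrt{1-\gamma_g^2}$. ∎
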